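# From linear consensus to exponential synchronization of the high-dimensional Kuramoto model on a hemisphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known synchronization theorems for the high-dimensional Kuramoto model under digraphs rest on connectivity assumptions. In this paper, the model is instead compared with the linear consensus protocol that has the same time-varying nonnegative weights and the same delays. For identical oscillators, with zero natural frequency if delays are present, synchronization from every open hemisphere and every initial time is shown to be equivalent to linear consensus from every initial time. A uniform linear bound $Ke^{-\lambda t}$ is inherited with the same exponent. The prefactor depends only on $K$ and on the initial height $\delta$ above the equator, and the order of its logarithm is optimal over time-varying networks. For non-identical oscillators with frequencies at most $10^{-4}\delta/T$, where $T$ is a uniform linear consensus time, exponential convergence from height $\delta$ to an invariant synchronization manifold is proved.

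## 1 Introduction

The Kuramoto model [1] is a basic description of synchronization in oscillator networks. With $m$ oscillators, it reads
$$\dot\theta_i=\omega_i+k\sum_{j=1}^m a_{ij}\sin(\theta_j-\theta_i),\qquad i=1,\dots,m,\tag{1}$$
where $\omega_i$ are the natural frequencies, $a_{ij}\ge0$ are the weights of a digraph and $k>0$ is the gain. Its high-dimensional version [2,3] evolves on the unit sphere $\mathbf S\subset\mathbf R^n$, $n\ge2$:
$$\dot r_i=\Omega_ir_i+k\sum_{j=1}^m a_{ij}\big(r_j-(r_i^{\mathrm T}r_j)r_i\big).\tag{2}$$
The matrices $\Omega_i$ are skew-symmetric, and $n=2$ gives (1).

For identical oscillators, connected undirected graphs and $n\ge3$, synchronization is almost global [4]. Directed coupling can destroy this property, as shown in [5] for a discrete-time analogue, and results for general digraphs usually concern an open hemisphere. Lageman and Sun [6] proved synchronization there for fixed digraphs with a spanning tree. Zhang and Zhu [7, Theorem 3.3] proved that the convergence is exponential, and Peng et al. [8] identified the exponent as the smallest nonzero real part of a Laplacian eigenvalue. Thunberg et al. [9] obtained uniform asymptotic stability for uniformly quasi-strongly connected switching digraphs with a dwell time. Sufficient conditions for delayed models are given in [10,11]. For non-identical oscillators, see the perturbation theory in [6], the digraph results in [12] and, for $n=2$, [13].

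To the best of our knowledge, however, the time-varying networks that synchronize a hemisphere have not been characterized. The gnomonic projection and the lifting used in [6,9] turn (2) into a consensus protocol with modified, state-dependent weights. Consensus need not survive such a modification: in Example 4.1, it is destroyed by doubling all the weights.

In this paper, the model is compared with the linear protocol that has the *unmodified* weights. This strengthens [7, Theorem 3.3] in three ways. The first two concern identical oscillators, with zero frequency if there are delays.

1. The spanning tree is replaced by a necessary and sufficient condition, valid for locally integrable weights and possibly unbounded delays (Theorem 3.1).
2. Uniform exponential bounds for the linear protocol carry over to the hemisphere with no loss in the rate. The prefactor is explicit, and has no further dependence on the network, on $m$ or on $n$ (Theorem 3.2). For fixed digraphs with a spanning tree, this covers all bounded delays. Without delays, it gives the exact polynomial correction to the rate of [8], and allows a closed hemisphere with one root in its interior (Theorem 3.3).
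3. The oscillators may be non-identical. Under uniform linear consensus and a frequency bound of optimal order, solutions starting in a hemisphere converge exponentially to an invariant manifold on which one oscillator determines all the others (Theorem 3.4).

The proofs use Dobrushin's ergodicity coefficient [14]. Bounding the accumulated disagreement by a height function is an idea from the theory of martingales on manifolds [15,16]. The cone argument for Theorem 3.4 is a standard device of invariant manifold theory; see [17].

Section 2 sets up the problem, Section 3 proves the main results, Section 4 gives examples showing their sharpness, and Section 5 concludes.

## 2 Preliminaries and Problem Statement

Let $\mathcal V=\{1,\dots,m\}$, $m\ge2$. A *network* consists of locally integrable weights $a_{ij}:\mathbf R\to[0,\infty)$, into which the gain is absorbed, and measurable delays $h_{ij}(t)\ge0$. We assume that there is a nondecreasing real function $\sigma$ with
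$$\sigma(t)\le t-h_{ij}(t)\ \text{ for all } i,j,t,\qquad \lim_{t\to\infty}\sigma(t)=\infty .$$
We take $\sigma(t)=t$ without delays, and $\sigma(t)=t-h$ for delays bounded by $h$. Writing $z_{ij}(t)=z_j(t-h_{ij}(t))$ for any family $z=(z_i)$, we study
$$\dot r_i=\Omega_i(t)r_i+\sum_{j=1}^m a_{ij}(t)\big(r_{ij}-(r_i^{\mathrm T}r_{ij})r_i\big),\qquad r_i\in\mathbf S.\tag{3}$$
The $\Omega_i(t)$ are measurable and skew-symmetric, with operator norms at most $\omega$. Without delays, the substitution $r_i\mapsto e^{-t\Omega}r_i$ removes a common constant frequency $\Omega$ and preserves distances. Thus the case $\omega=0$ contains the model of [7].

Put $X_t=\mathcal V\times[\sigma(t),t]$, and let $z[t]$ be the restriction of $(i,u)\mapsto z_i(u)$ to $X_t$. Initial data at time $s$ are continuous functions on $X_s$. By Carathéodory theory, (3) has unique global forward solutions, which depend continuously on the data. We write $\|f\|_\infty$ for the maximum of $\|f\|$, and $\operatorname{diam}f$ for the diameter of the range of $f$.

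The *linear protocol* of the network is $\mathcal Lz=0$, where
$$(\mathcal Lz)_i=\dot z_i-\sum_{j=1}^m a_{ij}(z_{ij}-z_i).$$

**Lemma 2.1.** *Let $z$ be real, continuous on $\mathcal V\times[\sigma(s),t]$ and absolutely continuous on $[s,t]$. If $z[s]\le0$ and $(\mathcal Lz)_i\le c_iz_i$ almost everywhere on $[s,t]$, with $c_i$ integrable, then $z\le0$.*

**Proof.** Let $Z(u)$ be the maximum of the positive part $z^+$ on $\mathcal V\times[\sigma(s),u]$. Almost everywhere, $\frac{d}{du}z_i^+\le(\sum_ja_{ij}+|c_i|)Z$. Integration and Gronwall's inequality give $Z=0$. $\square$

Let $\Phi(t,s)$ map $z[s]$ to $z[t]$ along the linear protocol. Let $\mathcal I_sf$ be the solution of $\mathcal Lz=f$ with $z[s]=0$. Both operators act componentwise on vector-valued functions, and
$$z[t]=\Phi(t,s)z[s]+(\mathcal I_s\mathcal Lz)[t].\tag{4}$$
By Lemma 2.1, both preserve nonnegativity, and hence $\|\mathcal I_sf\|\le\mathcal I_s\|f\|$ pointwise. Since $\Phi(t,s)1=1$, the values of $\Phi(t,s)f$ lie in the convex hull of the values of $f$. Since $\mathcal L(u-s)^+\ge1$ for $u>s$, we also have $(\mathcal I_s1)_i(u)\le(u-s)^+$.

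The *ergodicity coefficient* of the network is
$$\tau(t,s)=\sup\{\operatorname{diam}\Phi(t,s)f:\ f\in C(X_s,[0,1])\}\le1 .$$
It satisfies $\tau(t,s)\le\tau(t,u)\tau(u,s)$ for $s\le u\le t$. Testing against unit vectors gives $\operatorname{diam}\Phi(t,s)f\le\tau(t,s)\operatorname{diam}f$ for vector-valued $f$ as well.

**Lemma 2.2.** *Every solution of the linear protocol starting at time $s$ reaches consensus, meaning that its components converge to a common constant, if and only if $\tau(t,s)\to0$ as $t\to\infty$.*

**Proof.** The minimum of $\Phi(t,s)f$ is nondecreasing in $t$ and its maximum is nonincreasing. So consensus is equivalent to $\operatorname{diam}\Phi(t,s)f\to0$. It remains to show that, if this holds for every $f\in C(X_s,[0,1])$, it holds uniformly. Choose $u$ with $\sigma(u)\ge s$. The functions $\Phi(u,s)f$ are bounded and equicontinuous, because $|\dot z_i|\le\sum_ja_{ij}$. They therefore form a totally bounded set. The operators $\Phi(t,u)$ do not increase $\|\cdot\|_\infty$, so the convergence is uniform on this set. $\square$

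For a solution of (3), define the diameter and the *margin* by
$$D(t)=\operatorname{diam}r[t],\qquad \mu(t)=\max_{v\in\mathbf S}\ \min_{X_t}v^{\mathrm T}r .$$
Thus $\mu(s)>0$ says that the initial data lie in an open hemisphere.

**Definition 2.1.** A solution *synchronizes* if all $r_i(t)$ converge to a common point. It has *mean margin at least $\delta\in(0,1]$ at time $s$* if, for some $v\in\mathbf S$,
$$v^{\mathrm T}r[s]\ge0\quad\text{and}\quad\lim_{t\to\infty}\min_{X_t}\Phi(t,s)(v^{\mathrm T}r[s])\ge\delta .$$

The last property is implied by $\mu(s)\ge\delta$. The problem is to determine from $\tau$ alone whether, and how fast, such solutions synchronize.

## 3 Exponential state synchronization

Put $\Gamma(z)_i=\frac12\sum_ja_{ij}\|z_{ij}-z_i\|^2$ and $\alpha=\Gamma(r)$. The quantity $\alpha$ is the local error of [7]. Equation (3) becomes
$$(\mathcal Lr)_i=\alpha_ir_i+\Omega_ir_i .\tag{5}$$
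There is no pointwise bound on $\alpha$ that is independent of the weights. The first lemma bounds $\mathcal I_s\alpha$ instead.

**Lemma 3.1.** *Let $v\in\mathbf S$, $v^{\mathrm T}r[s]\ge\delta\ge0$, $t\ge s$ and $\omega(t-s)\le\varepsilon\le\delta$. Then $v^{\mathrm T}r\ge\delta-\varepsilon$ on $\mathcal V\times[\sigma(s),t]$. Moreover, with $p=\Phi(t,s)r[s]$, the following hold on $X_t$:*
$$(\delta-\varepsilon)\,\mathcal I_s\alpha\le v^{\mathrm T}(r-p)+\varepsilon,\tag{6}$$
$$\delta\|r-p\|\le v^{\mathrm T}(r-p)+4\varepsilon.\tag{7}$$

**Proof.** Let $z_i(u)=\delta-\omega(u-s)^+-v^{\mathrm T}r_i(u)$. By (5), $(\mathcal Lz)_i\le-\alpha_iv^{\mathrm T}r_i\le\alpha_iz_i$ on $[s,t]$. Lemma 2.1 gives the first assertion.

By (4) and (5), $r-p$ differs from $\mathcal I_s(\alpha r)$ by a vector of norm at most $\varepsilon$. Taking the inner product with $v$ gives (6). Taking norms gives $\|r-p\|\le\mathcal I_s\alpha+\varepsilon$. As $\|r-p\|\le2$,
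$$\delta\|r-p\|\le(\delta-\varepsilon)(\mathcal I_s\alpha+\varepsilon)+2\varepsilon,$$
and (7) follows from (6). $\square$

Suppose that $D(s)\le1$. Then any value of $r[s]$ may serve as $v$, with $\delta=1-D(s)^2/2\ge1/2$, and $v^{\mathrm T}(r-p)\le D(s)^2/2$. For $\omega(t-s)\le\varepsilon\le1/2$, (7) yields
$$\|r[t]-\Phi(t,s)r[s]\|_\infty\le D(s)^2+8\varepsilon,\tag{8}$$
$$D(t)\le\tau(t,s)D(s)+2D(s)^2+16\varepsilon.\tag{9}$$
If also $\omega=0$, all later values of $r$ stay within distance $D(s)$ of $v$. Since $D\le2$ always, every solution with $\omega=0$ therefore satisfies
$$D(t)\le2D(s),\qquad t\ge s.\tag{10}$$

Far from synchrony, we move the pole $v$ towards the output of the linear protocol. This nearly doubles a small margin. When $\mu(t)>0$, let $W(t)=1/\mu(t)-1$.

**Lemma 3.2.** *Let $\mu(s)>0$, $\omega(t-s)\le\varepsilon$ and $\gamma=\tau(t,s)+2\varepsilon/\mu(s)\le1/6$. Then $\mu(t)>0$ and*
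$$W(t)\le\tfrac35\big(W(s)+2\gamma\big).$$

**Proof.** Let $v$ attain $\delta=\mu(s)$, and let $p_0$ be one value of $p=\Phi(t,s)r[s]$. On $X_t$ we have $v^{\mathrm T}p\ge\delta$ and
$$\|r-p\|\ge1-r^{\mathrm T}p\ge1-r^{\mathrm T}p_0-2\tau(t,s).$$
Substitution in (7) gives $(v+\delta p_0)^{\mathrm T}r\ge2\delta(1-\gamma)$ on $X_t$. Since $\|v+\delta p_0\|\le1+\delta$,
$$\mu(t)\ge\frac{2\delta(1-\gamma)}{1+\delta},\qquad\text{that is,}\qquad W(t)\le\frac{W(s)+2\gamma}{2(1-\gamma)}.\qquad\square$$

**Lemma 3.3.** *Let $\delta\in(0,1]$, and let $t_0<t_1<\cdots$ tend to infinity. Assume that $\tau(t_{l+1},t_l)\le10^{-4}$ and $\omega(t_{l+1}-t_l)\le\varepsilon\le10^{-4}\delta$ for all $l$.*

*(i) If $\mu(t_0)\ge\delta$, then $D(t_{N(\delta)})\le1/8$, where $N(\delta)=\lceil\ln(2^{10}/\delta)/\ln(5/3)\rceil$.*

*(ii) If $D(t_0)\le1/8$, then $D(t)\le2^{1-l}D(t_0)+56\varepsilon$ for all $t\ge t_l$.*

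**Proof.** (i) We show by induction that $\mu(t_l)>0$ and
$$W(t_l)\le(3/5)^l(1/\delta-1)+2^{-10}.$$
This is clear for $l=0$. If it holds for $l$, then $1/\mu(t_l)\le1.001/\delta$. So on $[t_l,t_{l+1}]$ we have $\gamma\le3.002\cdot10^{-4}\le2^{-10}/3$, and Lemma 3.2 gives the claim for $l+1$. For $l=N(\delta)$ we get $W\le2^{-9}$, and hence $D^2\le8(1-\mu)\le8W\le1/64$.

(ii) If $D(t_l)\le1/8$, then (9) gives $D(t_{l+1})\le\frac12D(t_l)+16\varepsilon\le1/8$. Hence $D(t_l)\le2^{-l}D(t_0)+32\varepsilon$ for all $l$. For $t\in[t_l,t_{l+1}]$, (9) gives $D(t)\le\frac54D(t_l)+16\varepsilon$, and the assertion follows. $\square$

### 3.1 The case of identical oscillators and general networks

**Theorem 3.1.** *Let $\omega=0$. For any network, the following are equivalent.*

*(i) The linear protocol reaches consensus from all initial data and every initial time.*

*(ii) For every $s$, every solution of (3) with positive mean margin at time $s$ synchronizes. This includes all solutions starting in an open hemisphere.*

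*(iii) For every $s$, every solution of (3) with $D(s)$ sufficiently small synchronizes.*

**Proof.** (i)$\Rightarrow$(ii). Take $v$ from Definition 2.1. Inequality (6) with $\delta=\varepsilon=0$ gives
$$v^{\mathrm T}r[t]\ge\Phi(t,s)(v^{\mathrm T}r[s]).\tag{11}$$
So $\mu(t_0)>0$ for some $t_0$. By Lemma 2.2, there are times $t_l\uparrow\infty$ with $\tau(t_{l+1},t_l)\le10^{-4}$. Both parts of Lemma 3.3, with $\varepsilon=0$, give $D(t)\to0$. Once $D(t)\le1$, all later values stay within $D(t)$ of $r_1(t)$. Hence the $r_i$ converge to a common point.

(ii)$\Rightarrow$(iii). If $D(s)\le1$, then $\mu(s)\ge1/2$.

(iii)$\Rightarrow$(i). Take orthonormal vectors $v,w$, a function $f\in C(X_s,[0,1])$ and $\theta\in(0,1]$. Let $r[s]=v\cos(\theta f)+w\sin(\theta f)$. Then $D(s)\le\theta$ and $|w^{\mathrm T}r[s]-\theta f|\le\theta^2$. By (8),
$$D(t)\ge\theta\operatorname{diam}\Phi(t,s)f-4\theta^2\qquad\text{for all }t\ge s.\tag{12}$$
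For small $\theta$, the left side tends to zero. So $\limsup_{t\to\infty}\operatorname{diam}\Phi(t,s)f\le4\theta$, and we let $\theta\to0$. $\square$

**Theorem 3.2.** *Let $\omega=0$. Assume that*
$$\tau(t,u)\le\psi(t-u)e^{-\lambda(t-u)}\qquad\text{for all }t\ge u\ge s,$$
*where $\lambda>0$ and $\psi\ge1$ is nondecreasing. Assume that $T>0$ satisfies $25\psi(T)\le e^{\lambda T/3}$. Then every solution with mean margin at least $\delta$ at time $s$ satisfies*
$$D(t)\le\Big(\frac{\lambda T}{\delta}\Big)^{12\lambda T}\psi(t-s)\,e^{-\lambda(t-s)}D(s),\qquad t\ge s.\tag{13}$$
*Conversely, for any network, if $D(t)\le\varphi(t,s)D(s)$ for all solutions with sufficiently small $D(s)$, then $\tau(t,s)\le\varphi(t,s)$.*

**Proof.** The converse follows from (12) by dividing by $\theta$ and letting $\theta\to0$.

For (13), put $b=e^{\lambda T/3}\ge25$, $t_l=s+lT$ and $D_l=D(t_l)$. Then $\tau(t_{l+1},t_l)\le b^{-2}/25<10^{-4}$.

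*Step 1: reaching a small diameter.* Let $N_0=\lceil\ln(2/\delta)/\ln10^4\rceil$. The function $\Phi(t_{N_0},s)(v^{\mathrm T}r[s])$ has maximum at least $\delta$ and diameter at most $\delta/2$. By (11), $\mu(t_{N_0})\ge\delta/2$. With $N_1=N(\delta/2)$, Lemma 3.3(i) gives $D_{N_0+N_1}\le1/8$.

*Step 2: a preliminary rate.* Let $y_l=4D_l$, so that $y_{N_0+N_1}\le1/2$. From this index on, (9) gives
$$y_{l+1}\le y_l\max\{b^{-2},y_l\}.$$
Thus $y_l$ is nonincreasing, and $y_{l+1}\le y_l^2$ as long as $y_l>b^{-2}$. Let $N_2=\lceil\log_2(2\log_2b)\rceil$ and $N=N_0+N_1+N_2$. Then
$$D_N\le b^{-2}/4,\qquad D_l\le b^{-2(l-N)}D_N\quad(l\ge N).\tag{14}$$

*Step 3: the full rate.* For $t\in[t_J,t_{J+1})$ with $J\ge N$, telescoping gives
$$r[t]=\Phi(t,t_N)r[t_N]+\sum_{l=N}^{J-1}\Phi(t,t_{l+1})\big(r[t_{l+1}]-\Phi(t_{l+1},t_l)r[t_l]\big)+\big(r[t]-\Phi(t,t_J)r[t_J]\big).$$
By (8), the bracket with index $l$ has diameter at most $2D_l^2$, including the last one, where $l=J$. For that bracket we use $1\le\psi(t-s)e^{-\lambda(t-t_{J+1})}$. Therefore
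$$D(t)\le\psi(t-s)e^{-\lambda(t-t_N)}\Big(D_N+2\sum_{l=N}^Jb^{3(l+1-N)}D_l^2\Big).$$
By (14) and (10), the last factor is at most
$$D_N+4b^3D_N^2\le(1+b)D_N\le b^3D(s).$$
Hence
$$D(t)\le e^{\lambda T(N+1)}\psi(t-s)e^{-\lambda(t-s)}D(s).$$
For $t\le t_N$, the same bound follows from (10). Finally, $2\log_2b\le\lambda T$ and $\lambda T\ge3\ln25$, so
$$N+1\le4+\frac{\ln(2/\delta)}{\ln10^4}+\frac{\ln(2^{11}/\delta)}{\ln(5/3)}+\log_2(\lambda T)\le20+3\ln\frac{\lambda T}\delta\le12\ln\frac{\lambda T}\delta.\qquad\square$$

**Remark 3.1.** For constant $\psi=K$, take $\lambda T=3\ln(25K)$. If $K\ge3$ and $\delta\le1/2$, then (13) gives
$$D(t)\le\Big(\frac{\ln K}{\delta}\Big)^{c\ln K}e^{-\lambda(t-s)}D(s)\tag{15}$$
with an absolute constant $c$. By Example 4.2, this is optimal over all networks, up to the value of $c$, when $(\ln K)/\delta$ is large.

### 3.2 The case of fixed digraphs admitting spanning trees

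Let the weights be constant, with Laplacian matrix $L$, and let the digraph have a directed spanning tree. We use the following known facts [18,19]. Zero is a simple eigenvalue of $L$, and the other eigenvalues have positive real parts. Moreover, $e^{-tL}\to\mathbf 1\beta^{\mathrm T}$, where $\beta$ is a probability vector that is positive exactly at the root nodes.

**Theorem 3.3.** *Let the weights be constant and let the digraph have a directed spanning tree.*

*(i) Assume that there are no delays and that $\Omega_i\equiv\Omega$. Let $\lambda$ be the smallest real part of a nonzero eigenvalue of $L$, and let $\nu$ be the largest size of a Jordan block with that real part. Suppose that $v\in\mathbf S$ and $v^{\mathrm T}r_i(0)\ge0$ for all $i$, with strict inequality for at least one root. Then, with $\delta=\sum_i\beta_iv^{\mathrm T}r_i(0)$,*
$$D(t)\le C\delta^{-\kappa}(1+t)^{\nu-1}e^{-\lambda t}D(0),$$
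*where $C$ and $\kappa$ depend only on $L$. The factor $(1+t)^{\nu-1}e^{-\lambda t}$ cannot be replaced by one of smaller order.*

*(ii) Assume that $\omega=0$ and that the delays are bounded by some $h<\infty$. Then every solution with $\mu(0)\ge\delta>0$ satisfies $D(t)\le C\delta^{-\kappa}e^{-\lambda't}D(0)$, where $C,\kappa,\lambda'>0$ depend only on the weights and on $h$.*

**Proof.** (i) We may assume $\Omega=0$. The number $\tau(s+t,s)$ is the norm of $e^{-tL}$ on $\mathbf R^m/\mathbf R\mathbf 1$, with $\operatorname{diam}$ as the norm. By the Jordan form, it lies between two positive multiples of $(1+t)^{\nu-1}e^{-\lambda t}$. The mean margin is at least $\delta>0$. Both assertions now follow from Theorem 3.2.

(ii) We use the usual propagation argument along the tree; compare [20]. Let $z$ solve the linear protocol with $0\le z[s]\le1$. Replacing $z$ by $1-z$ if necessary, assume that $z_o(s)\ge1/2$ at a root $o$. Let $\Delta=\max_i\sum_ja_{ij}$, and let $a\in(0,1]$ be a lower bound for the positive weights.

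The functions $y_i=e^{\Delta(t-s)}z_i$ satisfy $\dot y_i\ge a_{ij}y_{ij}\ge0$ for all $j$. By induction, a node at distance $l$ from $o$ has $y_i(t)\ge a^l/2$ for $t\ge s+l(h+1)$. With $T_0=m(h+1)$, this gives
$$\tau(s+T_0,s)\le1-\tfrac12a^me^{-\Delta T_0}.$$
By submultiplicativity, Theorem 3.2 applies with a constant $\psi$. $\square$

**Remark 3.2.** Open hemispheres are the exact limit for a condition on the initial states that is independent of the digraph. If $r_1,\dots,r_m$ lie in no open hemisphere, then $\sum_jw_jr_j=0$ for some probability vector $w$. For $\omega=0$, they form an equilibrium under the weights $a_{ij}=w_j$, whose digraph has a spanning tree.

### 3.3 The case of non-identical oscillators

When the $\Omega_i$ differ, the states need not merge. Nevertheless, they become functions of a single state at an exponential rate.

**Theorem 3.4.** *Let $\delta\in(0,1]$ and $T>0$. Assume that $\tau(t+T,t)\le10^{-4}$ for all $t\in\mathbf R$, and that*
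$$\omega T\le10^{-4}\delta.\tag{16}$$
*Then there are maps $H_i:\mathbf R\times\mathbf S\to\mathbf S$ with the following properties.*

*(i) Each $H_i(t,\cdot)$ is $\frac43$-Lipschitz, $H_1(t,y)=y$ and $\|H_i(t,y)-y\|\le56\,\omega T$.*

*(ii) For every $(t,y)$, there is a solution of (3) on $\mathbf R$ with $r_1(t)=y$ and $r_i(u)=H_i(u,r_1(u))$ for all $i$ and $u$.*

*(iii) Every solution with $\mu(s)\ge\delta$ satisfies, with an absolute constant $C$,*
$$\|r_i(t)-H_i(t,r_1(t))\|\le C\delta^{-3}e^{-(t-s)/T},\qquad t\ge s.$$

*If the weights, delays and frequencies are constant, the $H_i$ do not depend on $t$. Without delays, $\omega$ may be taken to be $\sup_{i,t}\|\Omega_i(t)-\Omega\|$ for any constant skew-symmetric $\Omega$.*

**Proof.** Put $\varepsilon=\omega T\le10^{-4}$. For two solutions $r,\tilde r$, write $d=r-\tilde r$. Quantities belonging to $\tilde r$ carry a tilde.

**Claim 1.** *If $D(s),\tilde D(s)\le1/100$, then*
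$$\|d[s+T]-\Phi(s+T,s)d[s]\|_\infty\le\|d[s]\|_\infty/50 .$$

Work on $\mathcal V\times[\sigma(s),s+T]$. Inequality (6), with $v$ a value of $r[s]$, gives
$$\mathcal I_s\alpha\le\frac{D(s)^2/2+\varepsilon}{1-D(s)^2/2-\varepsilon}\le q:=1.6\cdot10^{-4},$$
and likewise $\mathcal I_s\tilde\alpha\le q$. Let $M=\max\|d\|$, which we may assume positive, and let $F=\max\mathcal I_s\|\mathcal Ld\|$. Formula (4) and the identity $\mathcal L(\frac12\|d\|^2)=d^{\mathrm T}\mathcal Ld-\Gamma(d)$ give
$$M\le\|d[s]\|_\infty+F,\qquad\mathcal I_s\Gamma(d)\le\tfrac12M^2+MF.$$
By (5), $(\mathcal Ld)_i=\Omega_id_i+\alpha_id_i+(\alpha_i-\tilde\alpha_i)\tilde r_i$. Since $\sqrt\Gamma$ is a seminorm at each point,
$$|\alpha-\tilde\alpha|\le(\sqrt\alpha+\sqrt{\tilde\alpha})\sqrt{\Gamma(d)}\le30M(\alpha+\tilde\alpha)+\frac{\Gamma(d)}{60M}.$$
Applying $\mathcal I_s$, we obtain $F\le(\varepsilon+61q+\frac1{120})M+\frac1{60}F$. Hence $F\le M/51$, and so $F\le\|d[s]\|_\infty/50$. By (4), this proves Claim 1.

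Call $d[t]$ *flat* if $\operatorname{diam}d[t]\le\|d[t]\|_\infty/4$.

**Claim 2.** *Let $l\ge0$ be an integer, and let $D,\tilde D\le1/100$ on $[t-lT,t]$. Then either $d[t]$ is flat or $\operatorname{diam}d[t]\le4^{-l}/50$. If in addition $r_1(t)=\tilde r_1(t)$, then $\|d[t]\|_\infty\le4^{-l}/50$.*

Let $s$ be one of $t-lT,\dots,t-T$. By Claim 1,
$$\operatorname{diam}d[s+T]\le10^{-4}\operatorname{diam}d[s]+\|d[s]\|_\infty/25.\tag{17}$$
If $d[s]$ is flat, every point in the convex hull of its values has norm at least $\frac34\|d[s]\|_\infty$. Claim 1 then gives $\|d[s+T]\|_\infty\ge0.73\|d[s]\|_\infty$, and $d[s+T]$ is flat by (17). If $d[s]$ is not flat, (17) gives $\operatorname{diam}d[s+T]\le\frac14\operatorname{diam}d[s]$.

So if $d[t]$ is not flat, the second alternative applies at all $l$ steps, starting from a diameter of at most $1/50$. Finally, if $d_1(t)=0$, then $\|d[t]\|_\infty\le\operatorname{diam}d[t]$, and flatness forces $d[t]=0$. This proves Claim 2.

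Call a solution *coherent* if it is defined on $\mathbf R$ and satisfies $D\le1/100$ at all times.

**Claim 3.** *For every $(t,y)$, there is exactly one coherent solution with $r_1(t)=y$. It satisfies $D\le56\varepsilon$.*

For $s<t$ and $x\in\mathbf S$, consider the solution with $r[s]\equiv x$. By Lemma 3.3(ii), it has $D\le56\varepsilon<1/100$ on $[s,\infty)$. The maps $x\mapsto r_1(u)$, $s\le u\le t$, form a homotopy starting at the identity of $\mathbf S$. Hence $x\mapsto r_1(t)$ has degree one and is onto. Choose $x$ with $r_1(t)=y$, and let $s\to-\infty$. Since $\|\dot r_i\|\le\omega+\sum_ja_{ij}$, a subsequence converges locally uniformly. By dominated convergence, the limit is a solution with the required properties.

Two coherent solutions have a flat difference at all times, by Claim 2 with $l\to\infty$. Consequently,
$$\|d[t]\|_\infty\le\tfrac43\|d_1(t)\|.\tag{18}$$
If $d_1(t)=0$, then $d[t]=0$. The inequality $\|d[s+T]\|_\infty\ge0.73\|d[s]\|_\infty$ for flat differences gives $d[t-lT]=0$ for all $l$. So the two solutions coincide, and Claim 3 is proved.

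Define $H_i(t,y)=r_i(t)$, where $r$ is the solution in Claim 3. Then (i) and (ii) follow from Claim 3 and (18).

For (iii), let $N=N(\delta)+6$. By Lemma 3.3, $D(t)\le2^{-8}+56\varepsilon<1/100$ for $t\ge s+NT$. For such $t$, apply Claim 2 to $r$ and the coherent solution through $(t,r_1(t))$, with $l=\lfloor(t-s)/T\rfloor-N$. For earlier $t$, use the trivial bound 2. In both cases,
$$\|r_i(t)-H_i(t,r_1(t))\|\le2\cdot4^{N}\,4^{-(t-s)/T}.$$
Since $\ln4/\ln(5/3)<3$, the factor $4^N$ is at most an absolute multiple of $\delta^{-3}$. This proves (iii).

Without delays, the substitution $r_i\mapsto e^{-t\Omega}r_i$ replaces $\Omega_i$ by $e^{-t\Omega}(\Omega_i-\Omega)e^{t\Omega}$ and preserves $D$ and $\mu$. This justifies the alternative choice of $\omega$. If the system is autonomous, time translations preserve coherent solutions, so the $H_i$ are independent of $t$. $\square$

**Remark 3.3.** For $\omega=0$, we have $H_i(t,y)=y$, and (iii) is exponential synchronization. For an autonomous system with $n=2$, rotations preserve coherent solutions, so each $H_i$ is a rotation. Then (iii) is exponential phase locking. Theorem 3.4 thus provides one high-dimensional counterpart of frequency synchronization, a question raised at the end of [7].

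## 4 Examples

The following examples have no delays and are solved analytically. Weights that are not listed are zero.

**Example 4.1 (A larger gain can destroy synchronization).** Let $m=3$ and $\omega=0$. For each integer $l\ge2$, divide $[3l,3l+3)$ into three unit intervals. On them, set successively
$$a_{23}=k,\qquad a_{21}=k\ln l,\qquad a_{12}=k.$$
Start the linear protocol from $(1,1,0)$ at the beginning of a round. The order $z_1\ge z_2\ge z_3=0$ persists. After the first interval of a round, $z_1-z_2$ lies between $(1-e^{-k})z_1$ and $z_1$. The second interval multiplies this gap by $l^{-k}$. The third decreases $z_1$ by $1-e^{-k}$ times the gap.

So round $l$ multiplies $z_1$ by $1-c_ll^{-k}$, with $(1-e^{-k})^2\le c_l\le1$. Hence $z_1\to0$ exactly when $k\le1$. By Lemma 2.1, for any other solution, $|z_i-z_3|$ is bounded by a multiple of this one. By Theorem 3.1, model (3) synchronizes from all open hemispheres and all initial times if and only if $k\le1$.

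Thus no connectivity condition that is unchanged by scaling the weights can replace condition (i) of Theorem 3.1.

**Example 4.2 (The prefactor in (15)).** Let $K\ge3$, $\delta\le1/2$, $B\ge\ln(3K)$, $m=4$ and $\omega=0$. For each integer $l$, set
$$a_{14}=a_{32}=2\ln2\ \text{ on }[l,l+\tfrac12),\qquad a_{21}=a_{43}=2B\ \text{ on }[l+\tfrac12,l+1).$$
In the linear protocol, the first half-period replaces $z_1,z_3$ by $(z_1+z_4)/2$ and $(z_3+z_2)/2$. The second multiplies $z_2-z_1$ and $z_4-z_3$ by $e^{-B}$.

Start with diameter at most 1 at time $l-\frac12$. At time $l+1$, each of $|z_1-z_3|$, $|z_2-z_1|$ and $|z_4-z_3|$ is at most $e^{-B}$. So $\tau(l+1,l-\frac12)\le1/K$. Every interval of length $5/2$ contains such an interval, and therefore
$$\tau(t,s)\le Ke^{-\lambda(t-s)},\qquad\lambda=\tfrac25\ln K.$$

Place the oscillators on a great circle, with phases $(\phi,\chi,-\phi,-\chi)$ and $\phi(0)=\chi(0)=\arccos\delta$. The initial margin is $\delta$. The first half-period fixes $\chi$ and halves $\tan\frac{\phi+\chi}2$. The second fixes $\phi$ and multiplies $\tan\frac{\chi-\phi}2$ by $e^{-B}$. As $B\to\infty$ with $l$ fixed, both $\phi(l)$ and $\chi(l)$ therefore tend to $\phi_l$, where
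$$\phi_{l+1}=2\arctan\big(\tfrac12\tan\phi_l\big)-\phi_l .$$
In terms of $x_l=\tan\phi_l$, this reads
$$x_{l+1}=\frac{x_l^3}{4+3x_l^2}\ge\frac{\min\{x_l,x_l^3\}}7,\qquad x_0\ge\frac1{2\delta}.$$
Let $l_1=\lfloor\log_7\frac1{2\delta}\rfloor$, $l_2=\lfloor\log_3\ln K\rfloor$ and $l=l_1+l_2$. Then $x_{l_1}\ge1$ and $x_l\ge7^{-(3^{l_2}-1)/2}\ge1/K$. So $\lim_{B\to\infty}D(l)\ge\sqrt2/K$, while $D(0)\le2$. Also, $l\ge\frac12\ln\frac{\ln K}\delta-\frac52$.

Suppose that $D(t)\le C(K,\delta)e^{-\lambda t}D(0)$ holds for all these networks. Then
$$C(K,\delta)\ge K^{2l/5-2}\ge K^{-3}\Big(\frac{\ln K}{\delta}\Big)^{(\ln K)/5}.$$
Hence both the exponent of order $\ln K$ and the factor $\ln K$ in the base of (15) are necessary.

**Example 4.3 (The threshold (16)).** Take (1) with $m=2$, $k=a_{12}=a_{21}=1$ and $\omega_1=-\omega_2=\omega=2\delta\sqrt{1-\delta^2}$. Here $\tau(t,s)=e^{-2(t-s)}$, so $T=5$ is admissible and $\omega T\le10\delta$. The state $\theta_1=-\theta_2=\arccos\delta$ is an equilibrium with margin $\delta$ and diameter $2\sqrt{1-\delta^2}$. For small $\delta$, this is incompatible with (i) and (iii) of Theorem 3.4. So the right side of (16) cannot be raised to $10\delta$.

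## 5 Conclusions

For identical oscillators, with zero frequency when delays are present, synchronization on a hemisphere from every initial time is equivalent to linear consensus from every initial time. Uniform exponential bounds carry over with the same rate and an explicit prefactor. Under uniform linear consensus and condition (16), non-identical oscillators with initial margin at least $\delta$ converge exponentially to an invariant manifold.

The absolute constants have not been optimized. The sharpness of (15) concerns the class of time-varying networks, and the best dependence on $\delta$ for a given fixed digraph is not determined here. Initial states outside a closed hemisphere are not covered.
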